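# EXACT KEYWORD SPOTTING WITHOUT FILLER MODELS: A ONE-PASS DECODER FOR SIMPLE AND DOUBLE NORMALIZATION

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

**Abstract.** This paper considers the search for a keyword in $N$ frames of speech when scores are normalized by duration and no filler model is available. The Iterating Viterbi Decoding of Silaghi and Bourlard minimizes a single average, in up to $N$ passes. We extend exact decoding to a sum of averages, one for each unit of the keyword, where a unit is an arbitrary hidden Markov model (HMM) with nonnegative costs. This covers their criterion and also the double normalization, for which they resort to beam search. The decoder is deterministic. Given a bound on the utterance length, it reads the frames once and returns the optimum for every end frame. For $J$ units with a bounded number of states it uses $O(JN\log N)$ exact arithmetic operations, where the segmental recursion with unrestricted durations uses order $JN^2$. For $4\le J\le N/4$ we prove a matching $\Omega(JN\log N)$ lower bound for algebraic computation trees.

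## 1 Introduction

This paper is concerned with exact *keyword spotting (KWS)* when the speech around the keyword is left unmodeled. Segments of different durations then compete, so their scores must be normalized, and ordinary Viterbi decoding no longer finds the best one.

Silaghi and Bourlard [17] study two normalizations. The *simple* one averages the local costs over the whole keyword. Their main theorem states that Iterating Viterbi Decoding (IVD) reaches its optimum, and they bound the number of passes by about $N$. The *double* normalization [4] averages within each phone and then over the phones. It performs better in their experiments, but their iteration does not speed it up. Their beam search for it is guaranteed to be exact only when the beam covers all admissible durations. With unrestricted durations, the best exact bound we know of is the $O(JN^2)$ of the segmental recursion [14].

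We prove one theorem that covers both criteria. For $J$ units of bounded size, the optimum for every end frame is obtained in one deterministic pass and $O(JN\log N)$ operations. For $4\le J\le N/4$, no algebraic algorithm improves this order, even off-line. The method rests on:

1. A representation of each partial hypothesis by a half-space in three dimensions. The best score at a frame is found where a ray leaves an intersection of such half-spaces.
2. A division of the past into $O(\log N)$ blocks, each holding a coarse copy of its predecessor. A certificate of constant size is handed from block to block, so that searching all the blocks costs as much as one logarithmic search.

Several tools are borrowed. Planar hulls are classical for segments of best average [8]. The blocks are those of Bentley and Saxe [3], and the coarsening is that of Dobkin and Kirkpatrick [11]. These two alone would cost $\log^2N$ per frame. Copying part of a structure into its neighbor is the idea of fractional cascading [7]. Linear-time intersection of polytopes is due to Chazelle [6], and our certificates are the *witnesses* in Chan's simpler algorithm [5]. The closest geometric works we know are those of Afshani, Nekrich and Staals [1], who use convexity to speed up repeated searches in three dimensions, and of Iacono and Nekrich [13], who answer planar nearest-neighbor queries in $O(\log n)$ time with $O(\log^{1+\epsilon}n)$ time per insertion.

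## 2 Normalized scores without filler models

A *unit* is an HMM with $L$ states. It has entry costs $\mathrm{in}(s)$, transition costs $\mathrm{tr}(s,s')$, exit costs $\mathrm{out}(s)$, and local costs $\ell_n(s)$, typically $-\log P(s|x_n)$. All costs lie in $[0,\infty]$. Let $E$ be $L$ plus the number of finite transitions. We assume that $N\ge2$ is known in advance. Any upper bound can replace it in (6) below, without affecting the running time. Arithmetic operations and comparisons are exact and have unit cost.

The cost of matching the unit to frames $b+1,\dots,e$ is

$$D(b,e)=\min_{s_{b+1},\dots,s_e}\Big\{\mathrm{in}(s_{b+1})+\sum_{n=b+1}^{e}\ell_n(s_n)+\sum_{n=b+1}^{e-1}\mathrm{tr}(s_n,s_{n+1})+\mathrm{out}(s_e)\Big\}.\tag{1}$$

The simple normalization, which is the subject of Theorem 1 of [17], asks for

$$\min_{0\le b<e\le N}\frac{D(b,e)}{e-b}.\tag{2}$$

For a keyword made of $J$ successive units we ask more generally for

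$$\min_{0\le n_0<\dots<n_J\le N}\ \frac1J\sum_{j=1}^{J}\frac{D_j(n_{j-1},n_j)}{n_j-n_{j-1}}.\tag{3}$$

The case $J=1$ is (2). One-state units with only local costs give the double normalization, equation (4) of [17].

Both reduce to the following problem for one unit. At step $e$ we receive frame $e$ and an *entry score* $F_{e-1}\in[0,\infty]$. Before the next step we must return

$$G_e=\min_{0\le b<e}\Big\{F_b+\frac{D(b,e)}{e-b}\Big\},\tag{4}$$

together with a minimizing $b$ if $G_e$ is finite.

## 3 Iterative KWS

IVD gives every frame outside the keyword a cost $\varepsilon$. A Viterbi pass then minimizes $D(b,e)-\varepsilon(e-b)$, and $\varepsilon$ is replaced by the average cost of the segment found. This is Dinkelbach's method [10]. Silaghi [16] discusses the connection, with a worst-case bound that remains quadratic in $N$.

For one ratio, more is known. With integer costs, the number of iterations is logarithmic in the size of the trellis and in the largest cost [15]. Accelerated iterations exist [9], and a class of parametric problems is solvable in linear time on graphs of bounded tree-width [12]. We claim no gain over these methods when only the single number (2) is wanted off-line.

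They depend, however, on one parameter being common to all candidates. In (4) each end frame has its own optimum, and clearing the denominator leaves a term $F_b\,e$ that couples the two endpoints. We therefore keep both the end frame and the score as variables.

## 4 Cascaded Envelope Decoding (CED)

### 4.1 CED: Hypotheses as half-spaces

For $b<c$, let $V_b^c(s)$ be the least cost of entering the unit at frame $b+1$ and being in state $s$ at frame $c$. For $c\le c'$, let $T_c^{c'}(s,s')$ be the least additional cost of going from $s$ at frame $c$ to $s'$ at frame $c'$. Write $\otimes$ for the $(\min,+)$ product, and put $B_c=T_c^e\otimes\mathrm{out}$, where $e$ is the current frame. For $b<c\le c'\le e$,

$$V_b^{c'}=V_b^c\otimes T_c^{c'},\qquad D(b,e)=\min_s\{V_b^c(s)+B_c(s)\}.\tag{5}$$

A *hypothesis* is a pair $(b,A)$ with $F_b<\infty$ and $0\le A<\infty$. For finite $B,\theta\ge0$ define

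$$\begin{aligned}h(b,A)&=(A-bF_b,\ F_b,\ b-N,\ 1),\\ r_B(\lambda)&=(1,\ e,\ \lambda,\ B+\lambda(N-e))\quad(0\le\lambda<\infty),\\ r_B(\infty)&=(0,\ 0,\ 1,\ N-e),\\ \sigma_\theta(p)&=(p_1,\ p_2,\ p_3,\ p_4+\theta p_1).\end{aligned}\tag{6}$$

We identify each nonzero vector of $\mathbb R_{\ge0}^4$ with its positive multiples. Scaling the coordinates to sum to one turns the orthant into a tetrahedron $\Delta$, and nonnegative combinations into convex ones. A point $p$ *satisfies* $h$ if $\langle h,p\rangle\ge0$, and *violates* it otherwise.

A *polytope* will mean the set of points of $\Delta$ that satisfy finitely many constraints $h$ with $h_4=1$. It contains a neighborhood in $\Delta$ of the apex $(0,0,0,1)$, so it is three-dimensional. It is stored with its vertices, edges, facets and their incidences. Its *size* $|P|$ is the number of facets not on the boundary of $\Delta$. In the decoder, each such facet is labeled with its hypothesis.

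We use three further notions.

- The *shift* of $P$ is $P[\theta]=\{p\in\Delta:\sigma_\theta p\in P\}$, with $P[\infty]=\Delta$.
- The *hierarchy* of $P$ is the sequence $P\subseteq P^+\subseteq P^{++}\subseteq\dots\subseteq\Delta$ given by Lemma 2 below. Each step drops a constant fraction of the constraints.
- A *witness* of $p$ in $P$ is a set $W$ of at most four vertices of $P$ with $p\in\mathrm{conv}\,W$. For $o\in P$, an *$o$-witness* need only satisfy $p\in\mathrm{conv}(W\cup\{o\})$.

By Carathéodory's theorem, any bounded number of vertices with one of these containment properties can be *reduced* to at most four. Trying all subsets does this in constant time.

### 4.2 CED: General description

A *block* is an interval $I=[c-m,c)$ of start indices, where $m=|I|=2^jL$ divides $c$. We call $c$ its *cut* and put $T_I=T_{c-m}^c$. After frame $e$, the interval $[0,L\lfloor e/L\rfloor)$ is partitioned into blocks of strictly decreasing lengths, as in a binary counter. The remaining indices below $e$ are *recent*.

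For each state $s$, a block stores

$$P_I(s)=\{p\in\Delta:\ p\text{ satisfies }h(b,V_b^c(s))\text{ for all }b\in I\},\tag{7}$$

where indices with $F_b$ or $V_b^c(s)$ infinite are omitted.

It also stores a polytope $Q_I(s)$ and its hierarchy. For the earliest block, $Q_I(s)=P_I(s)$. Otherwise let $H$ be the preceding block, and let $R_I(s')$ be the first member of the hierarchy of $Q_H(s')$ of size at most $|I|/L$. Then

$$Q_I(s)=P_I(s)\cap\bigcap_{s'}R_I(s')[T_I(s',s)].\tag{8}$$

For each vertex $v$ of $Q_I(s)$ and each $s'$ with $\theta=T_I(s',s)$ finite, we store a *link*, which is a witness of $\sigma_\theta v$ in $R_I(s')$.

Frame $e$ is processed as follows.

1. **Advance.** Let $c$ be the latest cut, initially $0$. Obtain $T_c^e$ and the vectors $V_b^e$, $c\le b<e$, by one Viterbi step for each row or vector.

2. **Build.** If $L$ divides $e$, create the block $[e-L,e)$. Merge the last two blocks as long as their lengths are equal. For the resulting last block, compute (8), the hierarchies and the links. The latest cut is now $e$.

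3. **Start the search.** Let $\lambda$ be the minimum in (4) over recent $b$, or $\infty$ if there is none. Visit the blocks from the latest to the earliest, applying steps 4 and 5 to each.

4. **Descend.** Let $I$ be the current block and $c$ its cut. Treat in turn each state $s$ with $B=B_c(s)$ finite, and put $o=r_B(0)$. We hold an $o$-witness $W$ of $r_B(\lambda)$ in some member of the hierarchy of $Q_I(s)$. In the latest block, this member is $\Delta$ and $W$ is its vertex set. Move down to $Q_I(s)$, passing from each $P^+$ to $P$ in two steps:
   - For every facet label $(b,A)$ of $P$ violated by a member of $W$, set $\lambda\leftarrow\min\{\lambda,\ F_b+(A+B)/(e-b)\}$.
   - Replace $W$ by an $o$-witness of $r_B(\lambda)$ in $P$, using Lemma 3.

5. **Cross.** If there is a preceding block, with cut $c'$, compute $B_{c'}=T_I\otimes B_c$. For each $s'$ with $B_{c'}(s')$ finite, choose $s$ with $B_{c'}(s')=T_I(s',s)+B_c(s)$. Collect the links to $R_I(s')$ of the vertices held for $s$, and reduce them. This gives the starting witness for $s'$.

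6. **Output** $\lambda$ and the index $b$ that produced it.

### 4.3 CED: Correctness proof

All proofs are in the Appendix. None of them assumes general position.

**Lemma 1** *Let $(b,A)$ be a hypothesis with $b<e$.*

*(a) The point $r_B(\lambda)$ satisfies $h(b,A)$ if and only if $\lambda\le F_b+(A+B)/(e-b)$. In particular, $r_B(0)$ satisfies it.*

*(b) If $0\le\lambda'\le\lambda$, then $r_B(\lambda')\in\mathrm{conv}\{r_B(0),r_B(\lambda)\}$.*

*(c) We have $\sigma_\theta r_B(\lambda)=r_{B+\theta}(\lambda)$ and $\langle h(b,A),\sigma_\theta p\rangle=\langle h(b,A+\theta),p\rangle$.*

The next three lemmas adapt known tools: Lemma 2 comes from [11], and Lemmas 3 and 4 from [5]. We prove them in the form needed here.

**Lemma 2** *In time $O(|P|+1)$ one can drop some facet constraints of $P$ to obtain a polytope $P^+$ with $|P^+|\le\frac{31}{32}|P|$. Each dropped facet has at most 11 vertices. Each vertex $w$ of $P^+$ either is a vertex of $P$ or violates exactly one facet $f(w)$ of $P$, and this vertex or facet is recorded with $w$.*

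**Lemma 3** *Let $o\in P$, and let $W$ be an $o$-witness of $p$ in $P^+$. If $p$ satisfies $f(w)$ for every $w\in W\setminus P$, then $p\in P$, and an $o$-witness of $p$ in $P$ can be found in constant time. The same holds for witnesses without $o$.*

**Lemma 4** *In time $O(|P|+|R|+1)$ one can compute $P\cap R$, with witnesses in $P$ and in $R$ for all its vertices. For finite $\theta$, in time $O(|R|+1)$ one can compute $R[\theta]$, with a witness of $\sigma_\theta v$ in $R$ for each of its vertices $v$.*

Lemma 3 does not require $p$ to be on the boundary of $P$. This is why the search can continue through a block that does not contain the best hypothesis found so far.

**Lemma 5** *Creating a block $I$, from frames or from its two halves, takes $O(L^2|I|)$ time and memory, including (8), the hierarchies and the links. Moreover $|Q_I(s)|\le2|I|$, and every label $(b,A)$ in the hierarchy of $Q_I(s)$ has $b<c$ and $A\ge V_b^c(s)$, where $c$ is the cut of $I$.*

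**Lemma 6** *Steps 3 to 6 return $G_e$, and a minimizing $b$ if $G_e<\infty$, in time $O(L^2\log N)$.*

**Theorem 1** *For any unit and any entry scores in $[0,\infty]$, CED returns each $G_e$ exactly before reading frame $e+1$. It is deterministic, and uses $O(N(LE+L^2\log N))$ operations in total and $O(L^2N)$ memory.*

With $F_b=0$, the least $G_e$ is the optimum (2) to which IVD converges. CED also gives the best match ending at each frame, and hence the optimum for every prefix of the utterance.

### 4.4 Generalization of CED

Since entry scores are supplied on-line, units can be connected freely. A *network* consists of units $u$ and of $a$ directed arcs between them, with cycles allowed. Arcs carry penalties, and each unit has an initial and a final penalty, all in $[0,\infty]$.

A *match* is a walk $u_1,\dots,u_k$ together with boundaries $0\le n_0<\dots<n_k\le N$. Its score is

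$$\sum_{i=1}^k\frac{D_{u_i}(n_{i-1},n_i)}{n_i-n_{i-1}}$$

plus the initial, arc and final penalties of the walk. This score is not divided by $k$. In (3), $k=J$ is fixed and the division is done afterwards.

**Theorem 2** *For any network, the least score of a match ending at frame $e$ can be returned exactly, for every $e$, in one deterministic pass with*

$$O\Big(Na+N\sum_u\big(L_uE_u+L_u^2\log N\big)\Big)$$

*operations. An optimal segmentation and state sequence for any one end frame of finite score can be recovered within the same bound. In particular, for units of bounded size, (3) is solved in $O(JN\log N)$ operations and $O(JN)$ memory.*

## 5 Optimality of the decoder

An *algebraic computation tree* may add, subtract, multiply, divide, take square roots, and branch on signs. For a given model and length, Viterbi decoding, IVD and CED are all of this kind. We use Ben-Or's theorem [2]: a tree that decides membership in a subset of $\mathbb R^m$ with $C$ connected components has depth at least $c_1\log C-c_2m$, for absolute constants $c_1,c_2>0$.

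**Theorem 3** *The following worst-case bounds hold for algebraic computation trees, even when all frames are given in advance.*

*(a) For $4\le J\le N/4$ and one-state units, deciding whether (3) is below a given threshold takes $\Omega(JN\log N)$ operations.*

*(b) For a fixed two-state unit and $F_b=0$, computing $G_1,\dots,G_N$ takes $\Omega(N\log N)$ operations.*

In this model and range, the double normalization therefore has complexity $\Theta(JN\log N)$. In particular, no bounded number of Viterbi passes, with $O(JN)$ work between them, can optimize it exactly. By (b), the dependence on $N$ in Theorem 1 is also optimal for the simple normalization when every end frame is scored.

## 6 Conclusions

Exact decoding without filler models extends from one average to a sum of averages over a network of HMMs, and it can be done in a single pass. For the double normalization with $4\le J\le N/4$, the resulting bound is optimal among algebraic algorithms.

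The time bound is amortized over the frames and assumes exact arithmetic. The memory grows with $N$, and the dependence on the size of a unit is worse than that of one Viterbi pass. We report no experiments. The geometric constants are large, so the segmental recursion should remain preferable when phone durations are capped at a small value.

## Appendix

**Lemma 1** *(Scores, rays and shifts.)*

*Proof.* For finite $\lambda$, expanding (6) gives

$$\langle h(b,A),r_B(\lambda)\rangle=A+B+(F_b-\lambda)(e-b).$$

For $\lambda=\infty$ the product is $b-e<0$. Since $A,B,F_b\ge0$, this proves (a). Part (b) follows from the vector identity $r_B(\lambda)=r_B(0)+\lambda\,r_B(\infty)$ for finite $\lambda$. Part (c) is a substitution in (6). □

**Lemma 2** *(Coarsening a polytope.)*

*Proof.* Call two facets adjacent if they share an edge. The facets violated by any given point form a connected set. Indeed, under polarity about an interior point they become the vertices at which a linear function exceeds 1. From each such vertex an increasing edge path leads to the maximizing face, whose graph is connected.

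Let $n=|P|$. If $n=0$, put $P^+=P=\Delta$. If $1\le n\le8$, there are at most 12 facets, and we drop any one that is not on the boundary of $\Delta$.

Suppose $n>8$. The adjacency graph is simple and planar with at most $n+4$ nodes, so its degrees sum to at most $6n+12$. Hence at least $n/2-1\ge3n/8$ of the $n$ facets have degree at most 11. Choose greedily at least $n/32$ pairwise nonadjacent ones among them, and drop these.

A point of $P^+$ can violate only dropped facets. By connectedness it violates at most one. Conversely, a point of $\Delta$ that violates a dropped facet $f$ and satisfies its neighbors violates no other facet, so it lies in $P^+$.

Thus $P^+\setminus P$ is a disjoint union of caps, one for each dropped facet, and each cap is bounded by at most $1+11+4$ planes. Compute each cap in constant time, attach it along its facet, and merge coplanar polygons and collinear edges. This takes linear time and identifies $f(w)$ for the vertices outside $P$. A vertex of $P^+$ that lies in $P$ is also extreme in $P$. □

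**Lemma 3** *(Refining a witness.)*

*Proof.* A facet of $P$ violated by $p$ is violated by some member of $W\cup\{o\}$. It is therefore one of the $f(w)$. By assumption $p$ satisfies these, so $p\in P$.

Let $K$ be the convex hull of $o$, of $W\cap P$, and of the facets $f(w)$ for $w\in W\setminus P$. We claim that $p\in K$.

Otherwise some affine function $\varphi$ has $\varphi(p)>\max_K\varphi$. Some $w\in W\cup\{o\}$ has $\varphi(w)\ge\varphi(p)$. This $w$ is not in $K$, so $w\in W\setminus P$. The segment from $p$ to $w$ meets the plane of $f(w)$ at a point $y$. Both ends of the segment satisfy all other facet constraints of $P$, so $y\in f(w)\subseteq K$. But $\varphi(y)\ge\varphi(p)$, a contradiction.

The set $K$ is generated by $o$ and at most 44 known vertices of $P$, which we reduce to four. The argument is unchanged if $o$ is omitted. □

**Lemma 4** *(Intersections and shifts, with witnesses.)*

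*Proof.* The case $P=R=\Delta$ is trivial. Otherwise compute $Z=P^+\cap R^+$ recursively, with its witnesses. Triangulate the facets of $Z$ that do not contain the apex, and join the triangles to the apex. This divides $Z$ into $O(|P|+|R|)$ tetrahedra whose corners are vertices of $Z$.

Each tetrahedron $\tau$ lies in the hull of at most 16 known vertices of $P^+$, and likewise for $R^+$. By Lemma 2, at most 32 known facets of $P$ or $R$ are violated anywhere in $\tau$. So the piece $\tau\cap P\cap R$ is computed in constant time.

Each piece contains a neighborhood of the apex in $\tau$, and the pieces of adjacent tetrahedra meet in a common facet. Glue the pieces along these facets, discard the internal walls, and merge coplanar polygons and collinear edges. This gives $P\cap R$ in linear time.

Every vertex $v$ of $P\cap R$ is a vertex of a known piece. Reduce the 16 vertices of $P^+$ associated with that piece to a witness of $v$. Lemma 3 turns it into a witness in $P$. Do the same for $R$. The total size falls by a factor $31/32$ at each recursive call, so the total time is linear.

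For the shift, intersect $R$ with $\sigma_\theta\Delta=\{p\in\Delta:p_4\ge\theta p_1\}$. Keep the witnesses in $R$, and apply $\sigma_\theta^{-1}$ to the intersection. □

**Lemma 5** *(Building a block.)*

*Proof.* By Lemma 1(c), a shift by $\theta$ replaces each constraint $h(b,A)$ by $h(b,A+\theta)$. Since $p_1\ge0$ on $\Delta$, among constraints with the same $b$ the one with least $A$ implies the others.

For a block of length $L$, step 1 supplies $T_I$ and the vectors $V_b^c$. Inserting the constraints one at a time costs $O(L^2)$ per state, hence $O(L^2|I|)$ in all.

Now let $I$ have earlier half $I'$ and later half $I''$. Then $T_I=T_{I'}\otimes T_{I''}$, which costs $O(L^3)\subseteq O(L^2|I|)$. By (5) and the first paragraph,

$$P_I(s)=P_{I''}(s)\cap\bigcap_{s'}P_{I'}(s')[T_{I''}(s',s)].$$

Every partial intersection has at most one facet for each $b\in I$. By Lemma 4, the cost is $O(L|I|)$ per state.

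In (8), $P_I(s)$ has size at most $|I|$, and each of the $L$ shifted polytopes $Y_1,\dots,Y_L$ has size at most $|I|/L$. Put $X_0=P_I(s)$ and $X_i=X_{i-1}\cap Y_i$. All the $X_i$, including $X_L=Q_I(s)$, have size at most $2|I|$. They are computed in $O(L|I|)$ time.

For the links of a vertex $v$ of $X_L$, start from the witness $\{v\}$ and let $i$ decrease from $L$ to 1. Given a witness of $v$ in $X_i$, substitute for its members their witnesses from Lemma 4, and reduce. This gives witnesses of $v$ in $X_{i-1}$ and in $Y_i$. If the shift defining $Y_i$ is finite, one more substitution, from the second part of Lemma 4, gives the link. The cost is $O(L)$ per vertex. The hierarchy costs $O(|I|)$ by Lemma 2. Summing over $s$ gives the stated bounds.

The claim about labels follows by induction on the order of creation. It holds for labels from $P_I(s)$. Any other label is $(b,A+T_I(s',s))$, where $(b,A)$ is a label of $Q_H(s')$. If $c'$ is the cut of $H$, then $b<c'<c$, and (5) gives

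$$A+T_I(s',s)\ge V_b^{c'}(s')+T_{c'}^c(s',s)\ge V_b^c(s).$$

Coarsening introduces no new labels. □

**Lemma 6** *(Searching the blocks.)*

*Proof.* Only the last two blocks are ever merged. The predecessor of a block is therefore unchanged while that block exists, and its links remain valid.

We first check that the witnesses are maintained. By Lemmas 5 and 1(a), $o=r_B(0)$ belongs to every polytope visited. By Lemma 1(b), lowering $\lambda$ preserves every $o$-witness, including those held for other states. After the update in step 4, Lemma 1(a) shows that $r_B(\lambda)$ satisfies all the facets $f(w)$, so Lemma 3 applies.

In step 5, put $\theta=T_I(s',s)$. By Lemma 1(c), the linear map $\sigma_\theta$ sends $r_{B_c(s)}(\mu)$ to $r_{B_{c'}(s')}(\mu)$ for both $\mu=0$ and $\mu=\lambda$. Hence $r_{B_{c'}(s')}(\lambda)$ lies in the hull of $r_{B_{c'}(s')}(0)$ and the at most 16 linked vertices, as required.

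Next we check the value. After the descent for $I$ and $s$, we have $r_{B_c(s)}(\lambda)\in Q_I(s)\subseteq P_I(s)$. Thus

$$\lambda\le F_b+\frac{V_b^c(s)+B_c(s)}{e-b}\qquad(b\in I).$$

This is trivially true when a term is infinite, and it stays true as $\lambda$ decreases. Taking all states, all blocks and the recent indices, (5) gives $\lambda\le G_e$ at the end.

Conversely, by Lemma 5 and (5), any finite value assigned to $\lambda$ is at least $F_b+D(b,e)/(e-b)$ for the index $b$ that produced it. So the final $\lambda$ equals $G_e$, and its index is a minimizer.

Finally we count operations. Let $I_1,\dots,I_k$ be the blocks in the order visited, so that $k\le1+\log_2N$. By Lemma 2, the descent in $I_1$ has $O(\log N)$ levels. In $I_{i+1}$ it runs from the first member of size at most $|I_i|/L$ to a polytope of size at most $2|I_{i+1}|$. It therefore has $O(\log(2L|I_{i+1}|/|I_i|))$ levels.

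These terms telescope to $O(\log N+k\log 2L)$ levels per state, each taking constant time. Computing the vectors $B_c$ and crossing cost $O(L^2)$ per block. The recent indices cost $O(L^2)$. The total is $O(L^2\log N)$. □

**Theorem 1** *(Decoding one unit.)*

*Proof.* Exactness and the cost of the searches are given by Lemma 6. Step 1 advances at most $2L$ vectors, at cost $O(LE)$ per frame. There are $O(\log N)$ block lengths $m$, and at most $N/m$ blocks of length $m$ are ever created. By Lemma 5, building costs $O(L^2N\log N)$ in total. The blocks present at any time are disjoint, so they occupy $O(L^2N)$ memory. □

**Theorem 2** *(Decoding a network.)*

*Proof.* Run one copy of CED for each unit $u$, and put $G_0^u=\infty$. After frame $b$, let $F_b^u$ be the minimum of the initial penalty of $u$ and of $G_b^{u'}+\pi$ over all arcs $u'\to u$ with penalty $\pi$. This value is nonnegative, and it is available before frame $b+1$.

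Every unit consumes at least one frame. Splitting off the last unit of a match shows, by induction on $e$, that $G_e^u$ is the least score of a match ending in $u$ at frame $e$, without the final penalty. Add that penalty and minimize over $u$. The bounds follow from Theorem 1.

Storing the minimizing indices and arcs lets us trace back the boundaries. One ordinary Viterbi alignment on each of the resulting disjoint segments gives the states.

For (3), use a chain with zero arc penalties. The initial penalty is zero for the first unit and infinite elsewhere, and the final penalty is zero for the last unit and infinite elsewhere. □

**Theorem 3** *(Lower bounds.)*

*Proof.* (a) Put $g=\lfloor J/4\rfloor$ and $n=\lfloor(N-2)/6\rfloor$. Let $Z$ be the set of points $(t_{ik})\in[0,n+1]^{g\times n}$ with

$$|t_{ik}-b|\ge\tfrac14\quad\text{for all }i,k\text{ and all }b\in\{1,\dots,n\}.$$

It has $(n+1)^{gn}$ connected components. We reduce membership in $Z$ to (3), after testing that the point lies in the box. For the moment we allow negative costs and forbidden frames.

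Divide the utterance into a middle zone of $3n+1$ frames, numbered from 1, and two outer zones of at least $J$ frames each. Put $e_k=n+2k-1$ for $1\le k\le n$. Define

$$Y_i(b)=-b^2\quad(1\le b\le n),\qquad Y_i(e_k)=t_{ik}^2-2t_{ik}e_k-\tfrac1{16},$$

and $Y_i=0$ elsewhere.

The keyword consists of $g$ groups of four phones $\alpha_i,\beta_i,\gamma_i,\delta_i$, followed by $J-4g$ phones that cost zero everywhere. All phones cost zero in the outer zones. In the middle zone:

- $\alpha_i$ costs zero on frames $1,\dots,n$;
- $\beta_i$ costs $Y_i(m)-Y_i(m-1)$ on frames $m=2,\dots,3n-1$;
- $\gamma_i$ costs $2t_{ik}$ on frame $e_k+1$;
- $\delta_i$ costs zero on every frame.

All other middle frames are forbidden to the phone concerned.

Consider a segmentation that avoids forbidden frames. The segment of $\beta_i$ lies within one zone. If this is an outer zone, the segment of $\gamma_i$ lies there too, and group $i$ contributes zero. Otherwise $\beta_i$ covers frames $b+1,\dots,e_k$ for some $1\le b,k\le n$, and $\gamma_i$ covers only frame $e_k+1$. The group then contributes

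$$\frac{Y_i(e_k)-Y_i(b)}{e_k-b}+2t_{ik}=\frac{(t_{ik}-b)^2-1/16}{e_k-b}.\tag{9}$$

Conversely, every triple $(i,b,k)$ occurs in a segmentation in which all other groups contribute zero. Let group $i$ fill the middle zone, and give each remaining phone one frame of an outer zone. Hence (3) is nonnegative if and only if $(t_{ik})\in Z$.

We now make the costs legitimate. The allowed costs are bounded in absolute value by a number $C$ depending only on $n$. Give each forbidden frame a cost $K>NJC$. A segmentation using one has a sum of averages of at least $K/N-JC>0$, so the equivalence is preserved. Then add $C+\log J$ to every local cost and to the threshold. All costs become negative logarithms of probabilities whose sum at each frame is at most one.

The reduction takes $O(JN)$ operations. By Ben-Or's theorem, the depth is at least

$$c_1\,gn\log(n+1)-O(JN)=\Omega(JN\log N).$$

(b) Put $n=\lfloor(N-1)/2\rfloor$ and $e_k=n+1+k$. Define $Y$ as above from a single row $t_1,\dots,t_n$. The first state is the only entry, has no self-loop, and is allowed only on frames $2,\dots,n+1$. It leads to the second state, which has a self-loop and is the only exit. These entry, transition and exit costs are zero. Both states cost $Y(m)-Y(m-1)$ on an allowed frame $m$.

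Then $G_{e_k}+2t_k$ is the minimum of (9) over $1\le b\le n$. So $n$ comparisons on the outputs decide membership in $Z$ with $g=1$. Forbidden frames and negative costs are removed as in (a), with $K$ large enough. Ben-Or's theorem gives $\Omega(N\log N)$. □
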